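# A Square-Root Barrier for Sparse Linear Classifiers Trained on Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtiamov, Ghane and Hassibi observed that $\ell_1$ regularization can sparsify a least-squares classifier for a dense Gaussian mixture at little cost, even when some labels are flipped. We determine how far this can go. In their model with $n$ samples, strongly regularized ridge regression has error $e^{-\Theta(n)}$. We prove that the best error on the entire $\ell_1$ path is $\exp(-(K+o(1))\sqrt n\log n)$, with $K$ explicit, and that it is reached with an explicit multiple of $\sqrt n$ nonzero weights. More generally, for every smooth convex loss and every convex regularizer within a factor $\kappa$ of a multiple of the $\ell_1$ norm, the error is at least $\exp(-n^{\kappa^2/(1+\kappa^2)+o(1)})$. The regularizer may be non-separable and may depend on the data and on the true means. A two-slope regularizer attains this power of $n$ for every $\kappa$. Exponentially small error requires $\kappa$ to be at least of order $\sqrt{\log n}$, and this order suffices. The barrier disappears if the labels are clean, or if the square loss is replaced by the absolute loss.

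## 1 INTRODUCTION

A regularizer is often asked both to keep a model from fitting wrong labels and to make it cheap to store. Akhtiamov, Ghane and Hassibi [1] studied these two tasks for linear classification of a Gaussian mixture. They found that strong ridge regularization removes the effect of label corruption, and that $\ell_1$ regularization gives accurate sparse classifiers although the class means are dense. Can a sparsifying regularizer do both tasks optimally? At fixed feature variance the errors of both tuned methods tend to zero, so the question concerns their error exponents. We show that, with a smooth loss, every regularizer comparable to $\ell_1$ loses a power of $n$ in the exponent, and we determine that power.

## 2 RELATED WORKS AND OUR CONTRIBUTION

The closest works are [1] and its multiclass sequel [2], which describe the error of regularized least squares through scalar optimization problems. The sequel notes that the best $\ell_1$ strength is an intermediate one. Related asymptotic formulas appear in [3, 4]. These analyses do not identify the rate at which the optimally tuned error vanishes.

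In regression, it is known that the Lasso can be limited to the slow prediction rate $1/\sqrt n$ for every tuning parameter [5, 6]. Zhang, Wainwright and Jordan [7] extend this to all coordinate-separable convex penalties, and to some local minimum of separable nonconvex ones. These bounds use specially constructed designs. Lecué and Shang [8] determine the Lasso risk up to constants for diagonal covariance, whereas our features are strongly correlated through the class means. For correlated features of this kind, [9] gives upper bounds for the Lasso. Long and Servedio [10] construct a distribution on which label noise defeats convex boosting, and [11] proves slow rates for $\ell_1$ classifiers that interpolate noisy labels.

Our contribution is as follows.

- We prove a lower bound on typical samples from the model of [1], where ridge regression is optimal. It covers all smooth convex losses, non-separable and data-dependent regularizers, and every stationary point of the SCAD and MCP penalties (Theorem 1).
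- We show that its power of $n$ is exact, as a function of both the distance from $\ell_1$ and the amount of added ridge (Theorem 2).
- For $\ell_1$ we find the leading constant, an optimal strength, the resulting support size, and the loss against the sparse oracle along the path (Theorem 3).

The first step in the proof of Theorem 1 is a form of Bellec's noise barrier [12]. Treating SCAD and MCP as smooth perturbations of $\ell_1$ follows [13].

## 3 PRELIMINARIES

### 3.1 Gaussian mixture model

We use the model of [1]. The pairs $(\mu_{1j},\mu_{2j})$, $j\le d$, are independent pairs of standard Gaussians with correlation $r\in(-1,1)$. Put $\mu=(\mu_1-\mu_2)/2$ and $\bar\mu=(\mu_1+\mu_2)/2$. These two vectors are independent. The training points are
$$x_i=\bar\mu+y_i\mu+a_i,\qquad a_i\sim\mathcal N(0,\sigma^2I_d)\ \text{independent},$$
with $n/2$ points in each class $y_i=\pm1$. The observed label $z_i$ is $-y_i$ on a fixed set of $cn/2$ points of each class, and $y_i$ elsewhere. The matrices $X$ and $A$ have rows $x_i^T$ and $a_i^T$. Write
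$$\nu=\sqrt{(1-r)/2},\qquad b=1-2c,\qquad \rho=2\sqrt{c(1-c)} .$$

Unless stated otherwise, $d/n>1$, $\sigma>0$, $r$ and $c\in(0,\frac12)$ are fixed as $n\to\infty$. Our claims hold on events of probability tending to one. Constants $C$ may depend on the fixed parameters, the loss and $\varepsilon$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sim$ when a ratio tends to one.

By [1, Lemma 1], the classifier $\operatorname{sign}(w^Tx)$ has error
$$E(w)=\tfrac12Q\Big(\frac{\mu_1^Tw}{\sigma\|w\|}\Big)+\tfrac12Q\Big(\frac{-\mu_2^Tw}{\sigma\|w\|}\Big),$$
where $Q$ is the standard Gaussian tail. Define the **error exponent** $\mathcal I(w)=-\log E(w)$, and let $S(w)=(\mu^Tw)_+^2/\|w\|^2$. By convention $E(0)=\frac12$ and $S(0)=0$. The numbers $\mu_1^Tw$ and $-\mu_2^Tw$ average to $\mu^Tw$, so
$$E(w)\ge\tfrac12Q\big(\sqrt{S(w)}/\sigma\big),\qquad \mathcal I(w)\le C(1+S(w)).\tag{1}$$
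If $\mu_1^Tw\to m>0$, $\mu_2^Tw\to-m$ and $\|w\|\to0$, then
$$\mathcal I(w)\sim \frac{m^2}{2\sigma^2\|w\|^2}.\tag{2}$$

### 3.2 Sparse solutions with oracle access to the means

Let $\nu t_1\ge\nu t_2\ge\dots$ be the ordered magnitudes of the entries of $\mu$, and set $\mathcal I_k^\star=\frac{\nu^2}{2\sigma^2}\sum_{j\le k}t_j^2$. This is the sparse benchmark of [1, Lemma 2], expressed as an exponent.

**Lemma 1.** *Every $k$-sparse $w$ has $\mathcal I(w)\le(1+o(1))\mathcal I_k^\star$. Uniformly for $n^\varepsilon\le k\le d/2$,*
$$2dQ(t_k)\sim k,\qquad \mathcal I_k^\star=\frac{\nu^2k}{2\sigma^2}\big(t_k+O(1)\big)^2 .$$
*If also $k=o(d)$, then $\mathcal I_k^\star\sim\nu^2k\log(d/k)/\sigma^2$.*

### 3.3 Regularized training with corrupted labels

A **smooth convex loss** is a fixed convex function $\ell:\mathbb R\to[0,\infty)$ with Lipschitz derivative and $\ell'(0)<0$. Examples are the logistic loss, the squared hinge loss and the square loss $\frac12(1-x)^2$. We consider
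$$\min_w\ \mathcal L(w)+R(w),\qquad \mathcal L(w)=\frac1n\sum_i\ell(z_ix_i^Tw).\tag{3}$$
The objective of [1] is $2n$ times (3), with the square loss and $R=\lambda f/(2n)$.

**Definition 1.** For $\kappa,H\ge1$, a vector $w$ is **$(\kappa,H)$-stationary** if $\mathcal L(w)\le\mathcal L(0)$ and some $v\in\mathbb R^d$ satisfies
$$\|\nabla\mathcal L(w)+v\|\le H\|w\|,\qquad \kappa\,v^Tw\ge\|v\|_\infty\|w\|_1 .$$

There are two main examples.

- Let $R=R_0+\frac{H'}2\|w\|^2$ with $0\le H'\le H$, where $R_0$ is convex and $\theta\|\cdot\|_1\le R_0\le\kappa\theta\|\cdot\|_1$ for some $\theta>0$. Every minimizer of (3) is $(\kappa,H)$-stationary. Indeed, $v=-\nabla\mathcal L(w)-H'w$ is a subgradient of $R_0$ at $w$, so $\|v\|_\infty\le\kappa\theta$ and $v^Tw\ge R_0(w)\ge\theta\|w\|_1$.
- Let $R=\sum_jP(|w_j|)$ with $(\theta-Hx)_+\le P'(x)\le\theta$, as for SCAD and MCP. Every stationary point is $(1,H)$-stationary, with $v\in\theta\,\partial\|w\|_1$. Here $\nabla\mathcal L(w)^Tw\le0$, which gives $\mathcal L(w)\le\mathcal L(0)$ by convexity.

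### 3.4 Approach and intuition

Heuristically, $k$ active weights need $\|w\|^2\approx1/k$ to produce a constant margin, up to logarithms. The flipped points perturb each coordinate of the gradient by about $1/\sqrt n$. The $\ell_1$ norm has no curvature to resist this, so another $k/n$ is added to $\|w\|^2$. The sum is smallest at $k\approx\sqrt n$.

The proofs rest on the next lemma. It places the gradient at every accurate classifier near one fixed Gaussian subspace, and shows that label noise keeps its component in that subspace large.

**Lemma 2.** *There is a $d\times6$ standard Gaussian matrix $G$ with the following property. Every $w$ with $\mathcal L(w)\le\mathcal L(0)$ and $S=S(w)\ge C$ satisfies $\|w\|\le C/\sqrt S$, and there is $\alpha\in\mathbb R^6$ with*
$$\|\nabla\mathcal L(w)+G\alpha\|\le C\|w\|,\qquad \|w\|\le C\|\alpha\|\sqrt{n/(cS)} .$$
*For the square loss, $C$ does not depend on $c$, which may vary with $n$.*

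## 4 MAIN RESULTS

### 4.1 Precise results

**Theorem 1 (Master lower bound).** *Fix a smooth convex loss and $\varepsilon\in(0,1)$. Simultaneously for all $\kappa,H\ge1$, every $(\kappa,H)$-stationary $w$ satisfies*
$$\mathcal I(w)\le Cn\Big(\frac{H^2}{cn}\Big)^{\frac{1-\varepsilon}{1+\kappa^2}} .$$
*The constant does not depend on $\kappa$ or $H$. For the square loss it does not depend on $c$, which may vary with $n$.*

For fixed $\kappa$, $H$ and $c$, the exponent is therefore at most $n^{\kappa^2/(1+\kappa^2)+o(1)}$. The bound is uniform in $w$, so the regularizer may be chosen with knowledge of the sample and the means. For the separable regularizers of [1, Theorem 2], we obtain a dichotomy.

**Corollary 1.** *Fix an even convex $f:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. Consider the square loss with $R=\theta\sum_jf(w_j)$.*

1. *If $f'(0+)=0$, then for each $\theta>0$, almost surely no minimizer has a zero entry.*
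2. *If $f'(0+)>0$, then all minimizers for all $\theta>0$ have $\mathcal I(w)\le n^{1/2+o(1)}$.*

To show that Theorem 1 is sharp, we use the two-slope regularizer
$$R_{\theta,\kappa,\delta}(w)=\theta\sum_j\Big(|w_j|+(\kappa-1)(|w_j|-\delta)_+\Big).$$
It is convex and lies between $\theta\|w\|_1$ and $\kappa\theta\|w\|_1$. Set
$$\theta_*=\sigma\rho\sqrt{\frac{2\log n}{n}},\qquad k_*=\frac{b\sigma}{\nu\rho}\sqrt n .$$

**Theorem 2 (Matching construction).** *Fix $\kappa\ge1$, let $1\le H\le\sqrt n$, and define $\delta$ by $1/\delta=n(H^2/n)^{1/(1+\kappa^2)}$. Take the square loss and $R=R_{\theta_*,\kappa,\delta}+\frac{H-1}2\|w\|^2$. Every minimizer is $(\kappa,H)$-stationary and satisfies*
$$\mathcal I(w)\ge\frac{n}{(\log n)^{C}}\Big(\frac{H^2}{n}\Big)^{\frac1{1+\kappa^2}} .$$

For $\ell_1$ itself we can determine the constants.

**Theorem 3 ($\ell_1$ regularization).** *Take the square loss and $R=\theta\|w\|_1$.*

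1. *Uniformly over $\theta>0$ and minimizers whose support size $k$ lies in $[n^\varepsilon,n^{1-\varepsilon}]$,*
$$\mathcal I(w)\sim\frac{\mathcal I_k^\star}{2\,(1+k^2/k_*^2)} .$$
2. *Over all $\theta>0$ and all minimizers,*
$$\sup\mathcal I(w)\sim\frac{b\nu}{8\sigma\rho}\sqrt n\,\log n .$$
*Every minimizer at $\theta=\theta_*$ attains this value asymptotically and has $k\sim k_*$.*

Thus $\ell_1$ obtains half of the oracle exponent when $n^\varepsilon\le k\ll\sqrt n$, and a quarter of it at the optimum. It obtains a vanishing fraction when $\sqrt n\ll k\le n^{1-\varepsilon}$.

### 4.2 The role of the assumptions

**Proposition 1.** *For $R=\theta\|w\|_1$, every minimizer has $\mathcal I(w)\ge n/C$ in each of the following cases:*

1. *$c=0$, the loss is the square loss, and $\theta=1/n$;*
2. *$c\in(0,\frac12)$, $\ell(x)=|1-x|$, and $\theta=M/\sqrt n$ for a suitable constant $M$.*

**Remark 1.** Very little corruption is needed to lose the linear exponent. With $F=cn$ flipped labels, Theorem 1 bounds the exponent of $\ell_1$-regularized least squares by $CnF^{-(1-\varepsilon)/2}$. This is $o(n)$ whenever $F\to\infty$, however slowly.

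**Remark 2.** By Theorem 1, an exponent linear in $n$ requires $\kappa\ge\sqrt{\log n}/C$ when $H$ is bounded, and $H\ge\sqrt n/C$ when $\kappa$ is bounded.

## 5 A COMPRESSION SCHEME

The threshold $\sqrt{\log n}$ in Remark 2 is attained by a classifier that is sparse and has one-bit nonzero weights.

**Theorem 4.** *Let $k=k(n)\in[n^\varepsilon,d/2]$. One can choose $\theta,\delta>0$ and $\kappa\le C\sqrt{\log n}$ from the training data so that the square loss with $R_{\theta,\kappa,\delta}$ has a unique minimizer $w$. This minimizer has exactly $k$ nonzero entries, all equal to $\pm\delta$, and $\mathcal I(w)\ge k/C$. If $k=o(d)$, then $\mathcal I(w)\sim\mathcal I_k^\star$.*

The minimizer keeps the signs of the largest entries of $X^Tz$. Selecting features by their empirical mean difference is classical [14], and piecewise-affine penalties are a known way to quantize [15]. We use these ideas to show that the oracle exponent can be learned from the corrupted sample, and that the threshold for $\kappa$ is sharp.

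## 6 A NUMERICAL COMPARISON

For $n=200$, $d=2000$, $c=0.2$, $r=0.8$ and $\sigma=0.5$, the authors of [1] report an $18$-sparse classifier with error $0.0003$. At these parameters $k_*\approx16.8$. At $k=18$, the leading terms in Theorem 3 and Lemma 1 give $\mathcal I\approx7.9$, which is an error of about $0.0004$. We ran no new simulations. Lower-order terms matter at this size, so the agreement is only illustrative.

## 7 CONCLUSION

Under label noise and a smooth loss, regularizers within a factor $\kappa$ of $\ell_1$ can reach the error exponent $n^{\kappa^2/(1+\kappa^2)+o(1)}$ and no more. For $\ell_1$-regularized least squares, the optimum uses about $k_*$ features. It remains open to extend these results to many classes, to anisotropic noise, and to losses of intermediate smoothness.

## A USEFUL TECHNICAL RESULTS

Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$ act coordinatewise. This map is $1$-Lipschitz, and
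$$u^Tw\le t\|w\|_1+\|\eta_t(u)\|\,\|w\|.\tag{4}$$
For $t\ge0$ and a standard Gaussian $g$, put $N(t)=2dQ(t)$ and
$$\psi(t)=\mathbb E\,\eta_t(g)^2=\sqrt{2/\pi}\,e^{-t^2/2}\int_0^\infty x^2e^{-tx-x^2/2}dx .$$
The integral gives
$$\frac{e^{-t^2/2}}{C(1+t)^3}\le\psi(t)\le e^{-t^2/2},\qquad\psi(t)\le CQ(t),\qquad \psi(t)\sim\frac{4Q(t)}{t^2}\quad(t\to\infty).\tag{5}$$
We also use the Mills ratio bound $|(\log Q)'(t)|\le1+t$, Bernstein's inequality, and two standard facts.

- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/2}$.
- The singular values of an $n'\times k$ standard Gaussian matrix, $k\le n'$, lie within $\sqrt{n'}\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ [16].

**Lemma 3.** *Let $G$ be a $d\times D$ standard Gaussian matrix, with $D$ fixed. All its rows have norm at most $5\sqrt{\log n}$. For all $u=G\alpha$ with $s=\|\alpha\|>0$ and all $t\ge0$, writing $\hat N(t)=\#\{j:|u_j|>st\}$,*

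*(a) $\big|\,\|\eta_{st}(u)\|/s-\sqrt{d\psi(t)}\,\big|\le C\sqrt{\log n}$;*

*(b) $|\hat N(t)-N(t)|+\|G^T\eta_{st}(u)-N(t)\alpha\|/s\le(1+\sqrt{N(t)})\log^3n$.*

*Proof.* Each row is too long with probability $O(n^{-12})$. We may assume $s=1$ and $t\le5\sqrt{\log n}$, since for larger $t$ the empirical quantities vanish and the deterministic ones are $o(1)$.

First fix $(\alpha,t)$ and a constant $M$. The variable $\|\eta_t(u)\|$ is $1$-Lipschitz in $u$ and has second moment $d\psi(t)$. Hence (a) holds with probability $1-n^{-M}$ for a suitable $C$.

Both $\hat N(t)$ and $G^T\eta_t(u)$ are sums of independent terms, one for each row. Their means are $N(t)$ and, by Gaussian integration by parts, $N(t)\alpha$. Setting the terms of long rows to zero changes the means by $o(1)$. Each term is then bounded by $25\log n$ and is nonzero with probability at most $2Q(t)$. Bernstein's inequality bounds the deviations by $C(1+\sqrt{N(t)})\log^2n$ with probability $1-n^{-M}$.

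Now take a union bound over an $n^{-3}$-net of the sphere and an $n^{-3}$-grid of thresholds, which have polynomial size. Moving $(\alpha,t)$ by $n^{-2}$ changes every quantity except $\hat N$ by $o(1)$. The count $\hat N(t)$ lies between the counts for the nearest net point at two grid thresholds within $n^{-2}$ of $t$. For $t<n^{-2}$, use $d$ as the upper bound. ∎

**Lemma 4.** *Let $W$ be an $n'\times d$ standard Gaussian matrix with $n/C\le n'\le n$. Then $\|W\|\le C\sqrt n$, and*

*(a) $\|W_T^TW_T/n'-I\|\le C\sqrt{|T|\log n/n}$ for all column sets $T$ with $|T|\le n/\log n$;*

*(b) $\|w\|\le C(\|Ww\|_1/n+\|w\|_1/\sqrt n)$ for all $w$.*

*Proof.* The norm bound follows from the singular value estimate. So does (a), by a union bound with $x=C\sqrt{|T|\log n}$.

Part (b) is a standard Kashin-type inequality. For a fixed unit vector $w$, concentration gives $\|Ww\|_1\ge n'/2$ except with probability $e^{-n'/25}$. Choose a constant $\zeta$ with $\zeta\sqrt{n'}\,C\sqrt n\le n'/4$. For a small constant $\tau$, the $\lceil\tau n\rceil$-sparse unit vectors have a $\zeta$-net of size at most $e^{n'/50}$. Therefore $\|Ww\|_1\ge n'\|w\|/4$ for all $\lceil\tau n\rceil$-sparse $w$.

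Split a general $w$ into its $\lceil\tau n\rceil$ largest entries and a remainder $w'$. Then $\|w'\|\le\|w\|_1/\sqrt{\tau n}$ and $\|Ww'\|_1\le Cn\|w'\|$, which gives (b). ∎

**A decomposition of the square loss.** This is a variant of the rotation used in [1]. Write $z=by+\rho z^\perp$, where $y,\mathbf 1,z^\perp$ are orthogonal vectors of norm $\sqrt n$. Completing them to an orthogonal basis gives
$$2\mathcal L(w)=(p^Tw-b)^2+(q^Tw)^2+\Big(\frac{\sigma g_3^Tw}{\sqrt n}-\rho\Big)^2+\|Bw\|^2 .\tag{6}$$
Here $p=\mu+A^Ty/n=\nu_1g_1$ and $q=\bar\mu+A^T\mathbf 1/n=\nu_2g_2$, with $\nu_1\to\nu$ and $\nu_2^2\to(1+r)/2$. The matrix $G_0=[g_1,g_2,g_3]$ and the $(n-3)\times d$ matrix $\sqrt nB/\sigma$ are standard Gaussian. By Lemma 4,
$$\|p-\mu\|+\|q-\bar\mu\|+\|B\|\le C,\qquad\|w\|\le C\big(\|Bw\|+\|w\|_1/\sqrt n\big).\tag{7}$$
Differentiating (6) gives $-\nabla\mathcal L(w)=u-B^TBw$, where
$$u=G_0\alpha,\qquad\alpha=\Big(\nu_1(b-p^Tw),\ \ -\nu_2\,q^Tw,\ \ \frac{\sigma\rho}{\sqrt n}-\frac{\sigma^2g_3^Tw}{n}\Big).\tag{8}$$

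**Lemma 5.** *In the setting of Theorem 2, every minimizer satisfies $\|w\|_1\le C$, $H\|w\|^2\le C\theta_*$, $\mu_1^Tw\to b$ and $\mu_2^Tw\to-b$.*

*Proof.* The minimum-norm solution of $G_0^Tw_0=(b/\nu_1,0,0)$ has $\|w_0\|\le C/\sqrt n$, and hence $\|w_0\|_1\le C$. Its objective value is at most $\rho^2/2+C\theta_*$. By (6), a minimizer therefore satisfies
$$\tfrac12\big[(p^Tw-b)^2+(q^Tw)^2+\|Bw\|^2+(H-1)\|w\|^2\big]+\theta_*\|w\|_1\le\frac{\sigma\rho}{\sqrt n}g_3^Tw+C\theta_* .$$
Apply (4) at $t=\sqrt{\log n}$, followed by Lemma 3(a) and (7):
$$\frac{\sigma\rho}{\sqrt n}g_3^Tw\le\frac{\theta_*}{\sqrt2}\|w\|_1+Cn^{-1/4}\|w\|\le\tfrac34\theta_*\|w\|_1+\tfrac14\|Bw\|^2+Cn^{-1/2}.$$
Every term on the left of the first display is thus $O(\theta_*)$. The claims follow from (7). ∎

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 1

For $k$-sparse $w$, Cauchy–Schwarz gives $S(w)\le2\sigma^2\mathcal I_k^\star$. Since $\mathcal I_k^\star\ge\mathcal I_1^\star\to\infty$, the first claim follows from (1).

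Apply Lemma 3 to $u=\mu/\nu$. Since $\hat N(t_k)=k-1$, part (b) gives $N(t_k)\sim k$. Part (a) and (5) then give
$$\sqrt k\,t_k\le\Big(\sum_{j\le k}t_j^2\Big)^{1/2}\le\sqrt k\,t_k+\|\eta_{t_k}(u)\|\le\sqrt k\,(t_k+C).$$
If $k=o(d)$, then $N(t_k)\sim k$ implies $t_k^2\sim2\log(d/k)$. ∎

### B.2 Proof of Lemma 2

Split the sample into four groups $J$ according to $(y_i,z_i)$. Let the columns of $G$ be $\mu$, $\bar\mu$ and the four sums $\sum_{i\in J}a_i$, each scaled to have standard Gaussian entries. These columns are independent.

We have $-\nabla\mathcal L(w)=X^T\xi/n$, where $\xi_i=-z_i\ell'(z_ix_i^Tw)$. Define $\bar\xi_i$ in the same way, with $x_i$ replaced by $\bar\mu+y_i\mu$. Then $\bar\xi$ is constant on each group and $\|\xi-\bar\xi\|\le C\|Aw\|$. Hence
$$-\nabla\mathcal L(w)=\underbrace{\tfrac1n\big[(y^T\xi)\mu+(\mathbf 1^T\xi)\bar\mu+A^T\bar\xi\big]}_{G\alpha}+\tfrac1nA^T(\xi-\bar\xi).$$
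The last term has norm at most $C\|A\|^2\|w\|/n\le C\|w\|$.

Let $m=\mu^Tw>0$. Choose a class with $y_i\bar\mu^Tw\ge0$, and let $J$ be its flipped group. On $J$ we have $z_i(\bar\mu+y_i\mu)^Tw\le-m$, so convexity gives $|\bar\xi_i|\ge|\ell'(0)|$. The corresponding coordinate of $\alpha$ shows that
$$\|\alpha\|\ge\sigma|\ell'(0)|\sqrt{c/(2n)} .$$

It remains to prove $\|w\|\le C/\sqrt S$. Use $\ell(x)\ge-|\ell'(0)|x$ on $J$, and $\ell\ge0$ elsewhere, to obtain
$$\ell(0)\ge\mathcal L(w)\ge|\ell'(0)|\,(cm/2-C\|w\|).$$
Thus $m\le C(1+\|w\|)$. For the square loss this holds with a constant independent of $c$, because $\mathcal L(w)\le\mathcal L(0)$ gives $\|Xw\|\le2\sqrt n$, and hence $m+y^TAw/n=y^TXw/n\le2$. Since $m=\sqrt S\|w\|$ and $S$ exceeds a large constant, the bound follows. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Put $S=S(w)$ and $\omega=H^2/(cn)\ge1/n$. By (1), it suffices to prove the bound for $S$. Since $S\le\|\mu\|^2\le Cn$, we may assume $\omega\le1$. The claimed bound is then at least $n\sqrt\omega$, so we may also assume $S\ge n\sqrt\omega\ge\sqrt n$.

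Set $\Lambda=n\omega/S$. Then $1/(Cn)\le\Lambda\le1$, and so $\log n\le Cn\Lambda^{1-\varepsilon}$. Take $v$ from Definition 1 and $u=G\alpha$ from Lemma 2. With $s=\|\alpha\|$,
$$\|u-v\|\le CH\|w\|\le Cs\sqrt{n\Lambda}.\tag{9}$$
Define $t=\|v\|_\infty/s$.

*Step 1: $t$ is large.* Since $\eta_{st}(v)=0$, we have $\|\eta_{st}(u)\|\le\|u-v\|$. Lemma 3(a) and (9) give $\psi(t)\le C\Lambda^{1-\varepsilon}$. By (5), $\psi(t)\ge C^{-1}e^{-t^2/(2(1-\varepsilon))}$. Therefore
$$e^{-t^2/2}\le C\Lambda^{(1-\varepsilon)^2}.$$
Put $\tau=(1-\varepsilon)t/\kappa$ and $\beta=(1-\varepsilon)^4/\kappa^2$. Raising the last display to the power $(1-\varepsilon)^2/\kappa^2\le1$ gives $\psi(\tau)\le e^{-\tau^2/2}\le C\Lambda^\beta$. Since $\beta\le1-\varepsilon$, Lemma 3(a) and (9) yield
$$\frac{\|\eta_{s\tau}(u)\|+\|u-v\|}{s}+\|\eta_\tau(\mu/\nu)\|\le C\sqrt{n\Lambda^\beta}.\tag{10}$$

*Step 2: $w$ is effectively sparse.* By Definition 1, (4) and (10),
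$$\frac{s\tau}{1-\varepsilon}\|w\|_1\le v^Tw\le u^Tw+\|u-v\|\,\|w\|\le s\tau\|w\|_1+Cs\sqrt{n\Lambda^\beta}\,\|w\| .$$
Hence $\tau\|w\|_1\le C\sqrt{n\Lambda^\beta}\,\|w\|$.

*Step 3: such a vector correlates weakly with $\mu$.* By (4), (10) and Step 2,
$$\mu^Tw/\nu\le\tau\|w\|_1+\|\eta_\tau(\mu/\nu)\|\,\|w\|\le C\sqrt{n\Lambda^\beta}\,\|w\| .$$
Thus $S/n\le C(n\omega/S)^\beta$, which rearranges to $S\le Cn\,\omega^{\beta/(1+\beta)}$. Finally, $\beta/(1+\beta)\ge(1-\varepsilon)^4/(1+\kappa^2)$ and $\omega\le1$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the bound. The events used above do not depend on $w$, $\kappa$ or $H$. ∎

### C.2 Proof of Corollary 1

1. Delete column $j$ of $X$. By strict convexity of the square loss, all minimizers of the reduced problem have the same residual. This residual is nonzero. Otherwise optimality would give $0\in\partial f(w_i)$ for every remaining $i$, so $w=0$ and the residual would be $z$. If a minimizer of the full problem has $w_j=0$, then it solves the reduced problem. Since $\partial f(0)=\{0\}$, column $j$ must then be orthogonal to this residual. That has probability zero, because the column has a density and is independent of the other columns.

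2. By (1), we may assume $S(w)\ge\sqrt n$. Lemma 2 gives $\|w\|_\infty\le Cn^{-1/4}$. The vector $v=-\nabla\mathcal L(w)$ has $v_j\in\theta\,\partial f(w_j)$. Hence $w$ is $(\kappa,1)$-stationary with $\kappa=f'_+(Cn^{-1/4})/f'_+(0)$, where $f'_+$ is the right derivative. This derivative is right-continuous, so $\kappa\to1$. Apply Theorem 1. ∎

### C.3 Proof of Theorem 2

Stationarity was checked in Section 3.3. Write $\theta=\theta_*$. The definition of $\delta$ gives
$$\frac1n\le\delta\le\frac1{H\sqrt n},\qquad(n\delta)^{-\kappa^2}=H^2\delta .$$
Take $u$ and $\alpha$ from (8), and put $s=\|\alpha\|$ and $t=\theta/s$. Lemma 5 gives $\|w\|\to0$, so $\alpha_3\sim\sigma\rho/\sqrt n$ and $t\le C\sqrt{\log n}$.

The vector $v=u-B^TBw-(H-1)w$ is a subgradient of $R_{\theta,\kappa,\delta}$ at $w$. Thus $|v_j|\le\kappa\theta$ for all $j$, and $|v_j|\le\theta$ unless $|w_j|\ge\delta$. By Lemma 5, at most $C/\delta$ indices have $|w_j|\ge\delta$, and
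$$\|u-v\|\le CH\|w\|\le C\sqrt{H\theta}\le C\theta/\sqrt\delta .$$
It follows that $\|\eta_\theta(u)\|\le\|\eta_\theta(v)\|+\|u-v\|\le C\theta/\sqrt\delta$. Lemma 3(a) now gives
$$\psi(t)\le\frac{Ct^2}{n\delta}+\frac{C\log n}{n}.$$
This forces $t\ge1/C$, so $s\le C\theta$. By (5), it also gives $e^{-t^2/2}\le(\log n)^C/(n\delta)$. Applying Lemma 3(a) at $\kappa t$, we obtain
$$\|\eta_{\kappa\theta}(u)\|^2\le C\theta^2\big(de^{-\kappa^2t^2/2}+\log n\big)\le(\log n)^CH^2\delta.\tag{11}$$

Split $w=w'+w''$ with $w''=\eta_\delta(w)$. Then $\|w'\|^2\le\delta\|w\|_1\le C\delta$ and $v^Tw''=\kappa\theta\|w''\|_1$. By (4),
$$(Bw'')^TBw+(H-1)w^Tw''=u^Tw''-\kappa\theta\|w''\|_1\le\|\eta_{\kappa\theta}(u)\|\,\|w''\| .$$
The left side is at least $\|Bw''\|^2+(H-1)\|w''\|^2-C\sqrt\delta\,\|w''\|$. Also, (7) gives $\|w''\|^2\le C\|Bw''\|^2+C/n$. Therefore
$$H\|w''\|^2\le C\big(\|\eta_{\kappa\theta}(u)\|+\sqrt\delta\big)\|w''\|+C/n .$$
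Together with (11), this gives $\|w\|^2\le(\log n)^C\delta$. Lemma 5 and (2) complete the proof. ∎

### C.4 Proof of Theorem 3

*Step 1: reduction to soft thresholding.* Let the support $J$ of $w$ have size $k\in[n^\varepsilon,n^{1-\varepsilon}]$. Take $u$ and $\alpha$ from (8), and put $s=\|\alpha\|$ and $\Delta=(\sigma^2I-B^TB)w$. The optimality condition $u-B^TBw\in\theta\,\partial\|w\|_1$ is equivalent to
$$\sigma^2w=\eta_\theta(u+\Delta).\tag{12}$$
For $|T|\le3k$, Lemma 4(a) applied to $T\cup J$ gives $\|\Delta_T\|\le C\sqrt{k\log n/n}\,\|w\|$. Taking $T=J$ and using (12), we find $\|w\|\le C\|u_J\|\le Cs\sqrt{k\log n}$. Hence $s>0$ and
$$\|\Delta_T\|\le s\sqrt k\,n^{-\varepsilon/3}\qquad\text{whenever }|T|\le3k.\tag{13}$$

Put $t=\theta/s$ and $h=1/\log n$. By (13), only $o(k)$ coordinates have $|\Delta_j|>hs$. Since $J=\{j:|u_j+\Delta_j|>\theta\}$,
$$\hat N(t+h)-o(k)\le k\le\hat N(t-h)+o(k).$$
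By Lemma 3, the left inequality forces $t\to\infty$, and the right one forces $t\le5\sqrt{\log n}+h$. In this range the Mills ratio bound gives $N(t\pm h)\sim N(t)$. Lemma 3(b) therefore gives $N(t)\sim\hat N(t)\sim k$. By (5),
$$t^2\sim2\log(d/k),\qquad d\psi(t)\sim k/\log(d/k).$$

The vector $\sigma^2w-\eta_\theta(u)$ has at most $3k$ nonzero entries. By (12) and (13), its norm is at most $s\sqrt k\,n^{-\varepsilon/3}$. Lemma 3, including its bound on the rows, now yields
$$\sigma^4\|w\|^2\sim\frac{s^2k}{\log(d/k)},\qquad\sigma^2G_0^Tw=k\alpha+o(ks).\tag{14}$$

*Step 2: solving for $s$.* Substitute the second relation of (14) into (8), using $n^\varepsilon\le k=o(n)$. This gives
$$\alpha_1=\frac{\sigma^2b}{\nu_1k}+o(s),\qquad\alpha_2=o(s),\qquad\alpha_3=\frac{\sigma\rho}{\sqrt n}+o(s).$$
Hence
$$s^2\sim\frac{\sigma^4b^2}{\nu^2k^2}\Big(1+\frac{k^2}{k_*^2}\Big)=\frac{\sigma^2\rho^2}{n}\Big(1+\frac{k_*^2}{k^2}\Big).\tag{15}$$
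In particular, $s\to0$ and $\|w\|\to0$. By (8) and (7), $\mu_1^Tw\to b$ and $\mu_2^Tw\to-b$. Now (2), (14) and (15) give
$$\mathcal I(w)\sim\frac{\nu^2k\log(d/k)}{2\sigma^2(1+k^2/k_*^2)}.\tag{16}$$
With Lemma 1, this proves part 1.

*Step 3: excluding other support sizes.* Minimizers with $S(w)<n^{0.4}$ have $\mathcal I(w)\le Cn^{0.4}$ by (1). We claim that every other minimizer has $n^{0.3}\le k\le n^{0.7}$. The lower bound follows from $S(w)\le k\|\mu\|_\infty^2\le Ck\log n$.

For the upper bound, take $u=G\alpha$ from Lemma 2 instead of (8), and again put $s=\|\alpha\|$ and $t=\theta/s$. The vector $v=-\nabla\mathcal L(w)$ has $\|v\|_\infty=\theta$ and $\|u-v\|\le Csn^{0.3}$. Since $\|\eta_\theta(u)\|\le\|u-v\|$, Lemma 3(a) gives $\psi(t)\le Cn^{-0.4}$. Thus $t^2\ge(0.8-o(1))\log n$. Every index in the support has $|v_j|=st$, so Lemma 3(b) gives
$$k\le\hat N(t-1)+\|u-v\|^2/s^2\le n^{0.6+o(1)} .$$

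*Step 4: optimization.* With $x=k/k_*$, the right side of (16) equals
$$\frac{\nu^2k_*}{2\sigma^2}\cdot\frac{x}{1+x^2}\Big(\tfrac12\log n-\log x+O(1)\Big).$$
We have $x/(1+x^2)\le\frac12$, and $x|\log x|/(1+x^2)$ is bounded. The expression is therefore at most
$$(1+o(1))\frac{\nu^2k_*\log n}{8\sigma^2}=(1+o(1))\frac{b\nu}{8\sigma\rho}\sqrt n\log n,$$
with asymptotic equality when $x\to1$.

Finally, take $\theta=\theta_*$. Lemma 5 with $\kappa=H=1$ gives $S(w)\ge1/(C\theta_*)\ge n^{0.4}$. By Step 3, the conclusions of Steps 1 and 2 apply. In their notation, the identity $\theta_*^2=s^2t^2$ and (15) give
$$\frac{2\log(d/k)}{\log n}\,(1+x^{-2})\to2 .$$
Fix $\zeta>0$. If $x\ge1+\zeta$, the first factor is at most $1+o(1)$ and the second is at most a constant smaller than $2$. If $x\le1-\zeta$, the first factor is at least $1-o(1)$ and the second is at least a constant larger than $2$. Both cases are impossible for large $n$, so $x\to1$. ∎

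### C.5 Proof of Proposition 1

Let $w_0$ be the minimum-norm vector with $\mu^Tw_0=1$ and $\bar\mu^Tw_0=0$. Then $\|w_0\|\le C/\sqrt n$, $\|w_0\|_1\le C$, and $\|Xw_0-y\|=\|Aw_0\|\le C$.

*Case 1.* The objective at $w_0$ is at most $C/n$. Equation (6) holds with $b=1$ and $\rho=0$. A minimizer therefore has $\|w\|_1\le C$ and
$$(p^Tw-1)^2+(q^Tw)^2+\|Bw\|^2\le C/n .$$
By (7), $\|w\|^2\le C/n$, and (2) applies with $m=1$.

*Case 2.* Put $\xi_i=y_ix_i^Tw-1$ and $V=\frac1n\sum_{\rm clean}|\xi_i|$. A clean point has loss $|\xi_i|$, and a flipped point has loss $|2+\xi_i|\ge2+\xi_i$. In each class, the ratio of flipped to clean points is $c/(1-c)$. Hence
$$\frac1n\sum_{\rm flipped}\xi_i=\frac c{1-c}\cdot\frac1n\sum_{\rm clean}\xi_i+g^Tw,\qquad g=\frac1n\Big(\sum_{\rm flipped}y_ia_i-\frac c{1-c}\sum_{\rm clean}y_ia_i\Big).$$
It follows that $\mathcal L(w)\ge2c+bV+g^Tw$.

Form disjoint pairs of clean points within each class. The differences of $\xi_i$ over these pairs are independent centered Gaussian linear forms in $w$, and their absolute values sum to at most $nV$. Lemma 4(b) gives
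$$\|w\|\le C\big(V+\|w\|_1/\sqrt n\big).\tag{17}$$

The entries of $g$ are independent Gaussians of variance $O(1/n)$. For a constant $t$, inequality (4) and Lemma 3(a) give
$$|g^Tw|\le Ct\|w\|_1/\sqrt n+C\big(\sqrt{\psi(t)}+o(1)\big)\|w\| .$$
For $t$ large enough, (17) turns this into $|g^Tw|\le bV/2+M_0\|w\|_1/\sqrt n$, with $M_0$ constant.

Take $M=M_0+1$. The objective at $w_0$ is at most $2c+C/\sqrt n$, so every minimizer has $V+\|w\|_1/\sqrt n\le C/\sqrt n$. By (17), $\|w\|\le C/\sqrt n$. Averaging $\xi_i$ over the clean points of each class gives
$$|\mu_1^Tw-1|+|\mu_2^Tw+1|\le C(V+\|w\|)\to0 .$$
Now apply (2). ∎

### C.6 Proof of Theorem 4

Let $\hat\mu=X^Tz/n=b\mu+A^Tz/n$. This vector is independent of $\bar\mu$, and $\|\hat\mu-b\mu\|_\infty=o(1)$. Let $J$ index its $k$ entries of largest magnitude. Choose $\theta$ midway between the $k$th and $(k+1)$st magnitudes, and put $\kappa=2\|\hat\mu\|_\infty/\theta$. Since $k\le d/2$, Lemma 1 gives $t_k\ge0.6$. Hence $\theta\ge1/C$ and $\kappa\le C\sqrt{\log n}$.

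Set $w_j=\delta\operatorname{sign}(\hat\mu_j)$ on $J$, and $w_j=0$ elsewhere. The subdifferential of $R_{\theta,\kappa,\delta}$ at $w$ is a box that does not depend on $\delta$ and contains $\hat\mu$ in its interior. As $\delta\to0$, the vector $-\nabla\mathcal L(w)=\hat\mu-X^TXw/n$ tends to $\hat\mu$. For small $\delta$ it is also in the interior, so $w$ is the unique minimizer.

For $j\in J$ we have $\operatorname{sign}(\hat\mu_j)\mu_j\ge\nu t_k-o(1)$. Thus $\mu^Tw/\|w\|\ge(1-o(1))\nu t_k\sqrt k$. Conditionally on $\hat\mu$, the variable $\bar\mu^Tw/\|w\|$ is a centered Gaussian of variance at most $1$, so it is negligible in comparison. Therefore
$$\mathcal I(w)\ge(1-o(1))\frac{\nu^2kt_k^2}{2\sigma^2}.$$
Both claims about $\mathcal I(w)$ now follow from Lemma 1. ∎
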